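# Existence of Optimal Points in Upper-Bounded Sets: A Characterization Via Local Prices

Claude

*Autonomous unpublished manuscript*

**Abstract** Chicco and Rossi proved that every nonempty, closed and upper-bounded subset of $\mathbb R^n$ has an optimal point with respect to an improvement set $E$, provided that some linear form with positive coefficients is positive on $E$. We determine all the sets $E\subset\mathbb R^n$ for which this conclusion holds. The origin must lie outside the convex hull of $E$, and a series, computed from the prices that support bounded parts of $E$, must diverge along every unbounded nondecreasing sequence of boxes. With the closure of $E$ in the first condition, the same criterion covers upper-bounded sets that need not be closed. For improvement sets in the plane, the second condition can be replaced by a local one. In dimension three it cannot, and a sharp integral threshold appears.

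**Keywords** Vector optimization · Improvement sets · Optimal points · Existence results · Monotone selections

**Mathematics Subject Classification** 90C26 · 90C29

## 1 Introduction

A decision maker with several criteria has to specify which changes of outcome count as improvements. In Pareto's theory these changes form a convex cone. Thresholds and tolerances lead to sets that are neither convex nor conic, and to preferences that are not transitive.

Improvement sets were introduced in [1] to treat exact and approximate efficiency together, and were extended to locally convex spaces in [2]. Efficiency with respect to arbitrary sets is studied in [3, 4]. For convex cones, the existence of efficient points in compact subsets of $\mathbb R^n$ is classical [5].

For noncompact sets $A$, two hypotheses on the improvement set $E$ are the closest to our work. The first is the existence of a *separator*, that is, a vector $p$ with $\inf_{e\in E}\langle p,e\rangle>0$. It gives an optimal point whenever $\langle p,\cdot\rangle$ is bounded above on $A\neq\emptyset$ [1, Theorem 4.1]. Han [6] has recently characterized this hypothesis in normed spaces, and has derived existence from it by showing that chains of improvements are finite. For further results in infinite dimension, see [7]. The second hypothesis, due to Chicco and Rossi [8, Theorem 4.1], is the existence of a vector $p$ with positive components such that $\langle p,e\rangle>0$ on $E$. It gives an optimal point in every nonempty, closed and upper-bounded subset of $\mathbb R^n$. The two hypotheses are not comparable [8, Remark 4.1].

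Both ask for one price vector that supports the whole of $E$. Here the price is allowed to depend on a bounded part of $E$. In this way we replace the hypothesis of [8, Theorem 4.1] by a condition that is necessary and sufficient, in every finite dimension and for every set $E$. We do the same for upper-bounded sets that are not required to be closed. Within the class of upper-bounded subsets of $\mathbb R^n$, this strictly extends the existence results obtained from either hypothesis. We know of no earlier characterization of these two properties. For finitely many steps, a related duality between infinite walks and linear ranking functions is known in the theory of vector addition systems; see [9].

The paper is arranged as follows. Section 2 contains the definitions and the compact case. Section 3 provides a rounding lemma and a monotone selection lemma for nested convex sets, which is our main tool. Section 4 proves the characterization and derives an integral test. Section 5 treats dimensions two and three. Open questions and conclusions are in Sects. 6 and 7.

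## 2 Definitions and Preliminary Results

Subscripts denote components of vectors, and superscripts denote terms of a sequence of vectors. Inequalities, maxima, minima and positive parts $x^+$ of vectors are taken componentwise. We write $[x,y]=\{z:x\le z\le y\}$, $\mathbf 1=(1,\dots,1)$ and $\|x\|=\max_i|x_i|$. The nonnegative orthant is $\mathbb R^n_+$, and its interior is $\mathbb R^n_{++}$. A set or a sequence is *upper-bounded* if it lies in $b-\mathbb R^n_+$ for some $b\in\mathbb R^n$.

**Definition 2.1** A set $E\subset\mathbb R^n$ is an *improvement set* if $0\notin E$ and $E+\mathbb R^n_+=E$. For arbitrary $A,E\subset\mathbb R^n$, the set of *$E$-optimal points* of $A$ is
$$O^E(A)=\{a\in A:(a+E)\cap A=\emptyset\}.$$
An *$E$-chain* is an infinite sequence $(x^k)_{k\ge0}$ whose steps $x^k-x^{k-1}$ all belong to $E$.

The range of an $E$-chain has no $E$-optimal point. Conversely, a nonempty set without $E$-optimal points contains an $E$-chain. Unless otherwise stated, $E$ is an arbitrary subset of $\mathbb R^n$.

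**Definition 2.2** For $r,s\in\mathbb R^n_{++}$ with $r\le s$, the set of *local prices* is
$$P(r,s)=\{p\in\mathbb R^n_+:\ \langle p,\mathbf 1\rangle\le1,\ \ \langle p,e\rangle\ge0\ \ \forall e\in E\cap[-s,r]\},$$
and
$$\gamma(r,s)=\max_{p\in P(r,s)}\langle p,s-r\rangle .$$
We say that $E$ satisfies *condition* (S) if
$$\sum_{k\ge1}\gamma(r^{k-1},r^k)=+\infty$$
for every unbounded nondecreasing sequence $(r^k)_{k\ge0}$ in $\mathbb R^n_{++}$.

The set $P(r,s)$ is compact and convex, contains $0$, and shrinks when $r$ or $s$ grows. If some $p\in\mathbb R^n_{++}$ is nonnegative on $E$, then (S) holds. Indeed, after normalizing $p$, the $N$-th partial sum is at least $\langle p,r^N-r^0\rangle$.

We first settle the compact case. The sufficiency part below is the classical reduction of dimension used for cones; compare [5].

**Proposition 2.1** *Every nonempty compact subset of $\mathbb R^n$ has an $E$-optimal point iff $0\notin\operatorname{conv}E$.*

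*Proof* Let $0\notin\operatorname{conv}E$. We use induction on the dimension of the span of $E$, the case $E=\emptyset$ being trivial. If $E\ne\emptyset$, separation gives a nonzero $p$ in this span that is nonnegative on $E$. Let $E'=E\cap p^\perp$, and let $A'$ be the set of maximizers of $\langle p,\cdot\rangle$ on the given compact set $A$. By induction there is $a\in O^{E'}(A')$. If $e\in E$ and $a+e\in A$, then $\langle p,e\rangle=0$. Hence $e\in E'$ and $a+e\in A'$, which is impossible. So $a\in O^E(A)$.

Conversely, let $\sum_{j=1}^m\lambda_je^j=0$ with $\lambda_j>0$ and $e^j\in E$. Put $A=\{\sum_jt_je^j:t\in[0,1]^m\}$. Replacing $t$ by $t-(\min_jt_j/\lambda_j)\lambda$, we can represent any point of $A$ with some $t_j=0$. Adding $e^j$ to that point keeps it in $A$. Thus $O^E(A)=\emptyset$. □

The next proof uses paths with small total error, in the manner of Easton's strong chains [10].

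**Proposition 2.2** *Let $0\notin\operatorname{conv}E$. If some nonempty, closed and upper-bounded set $A$ has no $E$-optimal point, then there is an $E$-chain that is upper-bounded and unbounded.*

*Proof* An *$\eta$-path* is a sequence $a^0,\dots,a^m$ in $A$, with $m\ge1$, for which there are $e^j\in E$ with $\sum_{j=1}^m\|a^j-a^{j-1}-e^j\|<\eta$. For $a\in A$, let $R(a)$ be the set of points that are reached from $a$ by an $\eta$-path for every $\eta>0$.

The set $R(a)$ is nonempty, because $a$ is not optimal. It is closed, because $A$ is closed and moving the last point of a path changes the error by at most the distance moved. If $b\in R(a)$, there is $e\in E$ with $b+e\in A$, and then $b+e\in R(a)$. Hence $O^E(R(a))=\emptyset$, and $R(a)$ is unbounded by Proposition 2.1.

Choose $b^0\in A$ and $b^k\in R(b^{k-1})$ with $\|b^k\|\ge k$. Join $b^{k-1}$ to $b^k$ by a $2^{-k}$-path, and concatenate these paths. We obtain an unbounded sequence $(a^j)$ in $A$ and vectors $e^j\in E$ with total error at most $1$. The $E$-chain $x^j=a^0+e^1+\dots+e^j$ satisfies $\|x^j-a^j\|\le1$, so it has the required properties. □

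## 3 Rounding and Monotone Selections

The first lemma is a form of the rounding by linear dependencies of Bárány and Grinberg [11]. We include its short proof.

**Lemma 3.1** *Let $(f^j)_{j\ge1}$ be a finite or infinite sequence in $\mathbb R^n$, and let $\lambda_j\ge0$. There are integers $N_j\ge0$ such that, for all $m$ and $i$,*
$$\Big|\sum_{j\le m}(N_j-\lambda_j)f^j_i\Big|\le n\max_{j\le m}|f^j_i|.$$

*Proof* For each $m$ we construct $\mu_{m,j}\in[\lfloor\lambda_j\rfloor,\lceil\lambda_j\rceil]$, $j\le m$, such that $\sum_{j\le m}\mu_{m,j}f^j=\sum_{j\le m}\lambda_jf^j$ and at most $n$ of these coefficients are not integers. To pass from $m-1$ to $m$, append $\lambda_m$. If there are now $n+1$ noninteger coefficients, move them along a linear dependence among their vectors until one first reaches an integer. Integer coefficients are never changed.

Let $N_j$ be the integer reached by the $j$-th coefficient, or $\lfloor\lambda_j\rfloor$ if it reaches none. Then $\sum_{j\le m}(N_j-\lambda_j)f^j=\sum_{j\le m}(N_j-\mu_{m,j})f^j$. The last sum has at most $n$ nonzero coefficients, all in $[-1,1]$. □

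For a nonempty compact set $K\subset\mathbb R^n$, let $w(K)$ be the vector of its widths:
$$w_i(K)=\max_{x\in K}x_i-\min_{x\in K}x_i .$$
We shall apply the next lemma with $a=0$, but the induction needs a general $a$. Recursions on lower-dimensional slices also occur in the chasing of nested convex bodies [12], where the aim is a short path instead of a monotone one.

**Lemma 3.2** *For every $n\ge1$ there is $\varepsilon_n\in(0,1]$ with the following property. Let $K_0\subset\dots\subset K_N$ be compact convex subsets of $\mathbb R^n$, with $0\in K_0$ and $K_N\subset-a+\mathbb R^n_+$. Then there are $c^m\in K_m$ and $u^m\in[0,a]$ such that $(u^m)$ and $(c^m+u^m)$ are nondecreasing and*
$$c^m+u^m\ge\varepsilon_n\,w(K_m)\qquad(m=0,\dots,N).$$

*Proof* For $n=1$, take $c^m=\max K_m$, $u^m=-\min K_m$ and $\varepsilon_1=1$. Let $n\ge2$, and assume the lemma in dimension $n-1$. Put
$$L=2(n+1)^2,\qquad w^m=w(K_m),\qquad \alpha^m_i=-\min_{x\in K_m}x_i .$$
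The sequences $(w^m)$ and $(\alpha^m)$ are nondecreasing. Moreover, $0\le\alpha^m\le\min\{a,w^m\}$ and $K_m\subset[-\alpha^m,w^m-\alpha^m]$.

*Step 1: blocks.* Set $m_0=0$. Let $m_{s+1}$ be the least $m\in\{m_s+1,\dots,N\}$ with $w^m\ge Lw^{m_s}$, and put $\ell_s=m_{s+1}-1$. If there is no such $m$, put $\ell_s=N$ and stop. Block $s$ is $\{m_s,\dots,\ell_s\}$. Write
$$W^s=w^{m_s},\qquad d^s=\alpha^{\ell_s}-\alpha^{m_s}.$$
Then $0\le d^s\le w^{\ell_s}$ and $\sum_sd^s\le a$. Whenever block $s+1$ exists,
$$W^{s+1}\ge LW^s,\qquad W^{s+1}\ge w^{\ell_s}.\tag{1}$$
For each block there is a coordinate $j=j(s)$ with $w^{\ell_s}_j\le LW^s_j$. This is trivial if $\ell_s=m_s$, and otherwise follows from the definition of the blocks.

*Step 2: a vector comparable to $W^s$.* For each coordinate choose a point of $K_{m_s}$ that maximizes it, and let $g^s\in K_{m_s}$ be the average of these $n$ points. Then
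$$W^s/n-\alpha^{m_s}\le g^s\le W^s-\alpha^{m_s}.$$
Put $\beta^s=(\alpha^{m_s}-W^s/(2n))^+$ and $G^s=2n(g^s+\beta^s)$. We have
$$W^s\le G^s\le2nW^s,\qquad \sum_s\beta^s\le4na.\tag{2}$$
For the last inequality, note that $\beta^s_i\le W^s_i$, that $\beta^s_i=0$ unless $W^s_i<2na_i$, and that $W^{s+1}_i\ge2W^s_i$.

*Step 3: slicing one block.* Fix $s$, let $j=j(s)$, and let $m$ range over block $s$. Choose $o^s\in K_{m_s}$ whose $j$-th coordinate is the midpoint of the range of that coordinate on $K_{m_s}$. Define
$$K'_m=\{x\in K_m-o^s:x_j=0\}.$$
If $x\in K_m$, then $|x_j-o^s_j|\le LW^s_j$. So there is $y\in K_{m_s}$ with $y_j-o^s_j=-(x_j-o^s_j)/(2L)$, and then $(x+2Ly)/(2L+1)\in K'_m+o^s$. Hence $K_m\subset(2L+1)(K'_m+o^s)-2LK_{m_s}$, which gives
$$w^m\le(2L+1)\big(w(K'_m)+W^s\big).\tag{3}$$

The sets $K'_m$ are nested, compact and convex, and contain $0$. They are bounded below by $-\alpha^{\ell_s}-(W^s-\alpha^{m_s})=-(W^s+d^s)$. We apply the induction hypothesis in the hyperplane $x_j=0$. It gives $\hat c^m\in K'_m$ and $\hat u^m\in[0,W^s+d^s]$ such that $(\hat u^m)$ and $(\hat c^m+\hat u^m)$ are nondecreasing in the block and
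$$\hat c^m+\hat u^m\ge\varepsilon_{n-1}w(K'_m).$$
Put
$$\xi^m=\min\{\hat u^m,W^s\},\qquad \tau_m=\sum_{i:\,W^s_i>0}\xi^m_i/W^s_i\in[0,n].$$
Both are nondecreasing in the block. Since $G^s\ge W^s$, the vector $\tau_mG^s-\xi^m$ is nonnegative and nondecreasing there too. Define
$$x^m=(\hat c^m+o^s)+2n(\tau_m+2)g^s,\qquad v^m=(\hat u^m-W^s)^++2n(\tau_m+2)\beta^s .$$
Recall that $K_m$ is convex and contains $0$, and that $2+2n(n+2)=L$. Therefore
$$x^m\in LK_m,\qquad 0\le v^m\le d^s+L\beta^s,\tag{4}$$
and $(v^m)$ is nondecreasing in the block.

The sum $D^m=x^m+v^m$ can be written in two ways:
$$\begin{aligned}D^m&=(\hat c^m+o^s)+(\hat u^m-W^s)^++(\tau_m+2)G^s\\&=(\hat c^m+\hat u^m)+(\tau_mG^s-\xi^m)+(o^s+2G^s).\end{aligned}$$
The three terms of the first line are at most $w^{\ell_s}$, $w^{\ell_s}$ and $2n(n+2)w^{\ell_s}$. The second line shows that $(D^m)$ is nondecreasing in the block. As $o^s\ge-W^s$, it also gives $D^m\ge\varepsilon_{n-1}w(K'_m)+W^s$. Together with (3), this yields
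$$W^s\le D^m\le Lw^{\ell_s},\qquad D^m\ge\frac{\varepsilon_{n-1}}{2L+1}\,w^m.\tag{5}$$

*Step 4: joining the blocks.* For $m$ in block $s$, set
$$\tilde c^m=x^m+x^{\ell_{s-1}},\qquad \tilde u^m=v^m+\sum_{t<s}v^{\ell_t},$$
where terms that refer to a block of negative index are zero. Let $M=1+4nL$. By (2) and (4), $\tilde c^m\in2LK_m\subset MK_m$ and $0\le\tilde u^m\le Ma$. The sequence $(\tilde u^m)$ is nondecreasing. Furthermore,
$$\tilde c^m+\tilde u^m=D^m+D^{\ell_{s-1}}+\sum_{t<s-1}v^{\ell_t}\ge D^m .$$
This vector is nondecreasing within each block. From $\ell_s$ to $m_{s+1}$, it changes by at least $D^{m_{s+1}}-D^{\ell_{s-1}}$. This is nonnegative for $s=0$. It is also nonnegative for $s\ge1$, since (1) and (5) give
$$D^{\ell_{s-1}}\le Lw^{\ell_{s-1}}\le LW^s\le W^{s+1}\le D^{m_{s+1}}.$$
The lemma follows with $c^m=\tilde c^m/M$, $u^m=\tilde u^m/M$ and $\varepsilon_n=\varepsilon_{n-1}/((2L+1)M)$. □

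## 4 Existence of E-Optimal Points

We first express condition (S) in terms of chains.

**Theorem 4.1** *For $E\subset\mathbb R^n$, the following are equivalent:*

(a) *$E$ satisfies* (S);

(b) *every upper-bounded $E$-chain is bounded;*

(c) *no upper-bounded $E$-chain satisfies $\|x^k\|\to+\infty$.*

*Proof* (a) ⇒ (b). Let $(x^k)$ be an upper-bounded $E$-chain. Choose $b$ such that $y^k=b-x^k\in\mathbb R^n_{++}$ for all $k$. Put
$$r^k=\max_{l\le k}y^l,\qquad P_k=P(r^{k-1},r^k).$$
The sets $P_k$ decrease with $k$. The step $x^k-x^{k-1}=y^{k-1}-y^k$ lies in $E\cap[-r^k,r^{k-1}]$. Consequently,
$$\langle p,y^k-y^l\rangle\le0\qquad\text{for }p\in P_k,\ l\le k.\tag{6}$$

Fix $N$, and apply Lemma 3.2 with $a=0$ to $P_N\subset\dots\subset P_1$. We obtain $p^k\in P_k$ with $p^1\ge\dots\ge p^N$ and $p^k\ge\varepsilon_np$ for all $p\in P_k$. In particular,
$$\varepsilon_n\gamma(r^{k-1},r^k)\le\langle p^k,r^k-r^{k-1}\rangle .\tag{7}$$

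We claim that, for each coordinate $i$,
$$\sum_{k=1}^Np^k_i(r^k_i-r^{k-1}_i)\le\|y^0\|.\tag{8}$$
Let $k_1<\dots<k_m$ be the indices $k\le N$ with $r^k_i>r^{k-1}_i$. We may assume $m\ge1$. Put $k_0=0$, $z^l=y^{k_l}$ and, for $l\ge1$, $q^l=p^{k_l}$. Then $z^l_i=r^{k_l}_i$ and $z^{l-1}_i=r^{k_l-1}_i$. By (6), the left side of (8) is
$$\sum_{l=1}^mq^l_i(z^l_i-z^{l-1}_i)\le\sum_{j\ne i}\sum_{l=1}^mq^l_j(z^{l-1}_j-z^l_j).$$
The prices $q^l$ are nonincreasing and nonnegative, and $z^l\ge0$. Summation by parts therefore gives
$$\sum_{l=1}^mq^l_j(z^{l-1}_j-z^l_j)=q^1_jz^0_j-\sum_{l=1}^{m-1}(q^l_j-q^{l+1}_j)z^l_j-q^m_jz^m_j\le q^1_jy^0_j .$$
Since $\langle q^1,\mathbf 1\rangle\le1$, the claim follows.

From (7) and (8), letting $N\to\infty$, we get
$$\sum_{k\ge1}\gamma(r^{k-1},r^k)\le n\|y^0\|/\varepsilon_n .$$
By (S), the sequence $(r^k)$ is bounded. Hence so is the chain.

(b) ⇒ (c) is immediate.

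(c) ⇒ (a). Suppose that (S) fails along $(r^k)$. Put
$$\eta_k=\gamma(r^{k-1},r^k)+2^{-k},\qquad \eta=\sum_{k\ge1}\eta_k<+\infty,\qquad F_k=E\cap[-r^k,r^{k-1}].$$
Let $C_k$ be the convex cone generated by $F_k\cup\{0\}$. There is $v^k\in C_k$ with
$$v^k\le r^{k-1}-r^k+\eta_k\mathbf 1.\tag{9}$$
Indeed, otherwise we can separate $C_k$ from $r^{k-1}-r^k+\eta_k\mathbf 1-\mathbb R^n_+$. This gives $p\ne0$ with
$$\langle p,v\rangle\ge\langle p,r^{k-1}-r^k+\eta_k\mathbf 1-z\rangle\qquad(v\in C_k,\ z\ge0).$$
It follows that $p\ge0$ and that $p$ is nonnegative on $C_k$. Normalize so that $\langle p,\mathbf 1\rangle=1$. Then $p\in P(r^{k-1},r^k)$, and $v=z=0$ gives $\gamma(r^{k-1},r^k)\ge\eta_k$, a contradiction.

By Carathéodory's theorem for cones, $v^k=\sum_j\lambda_{kj}f^{kj}$ with at most $n$ terms, where $\lambda_{kj}\ge0$ and $f^{kj}\in F_k$. The sum may be empty. List the vectors $f^{kj}$ in order of increasing $k$. Apply Lemma 3.1 to the coefficients $\Lambda\lambda_{kj}$, where $\Lambda=2n+1$, and call the resulting integers $N_{kj}$. For $k\ge0$, define
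$$X^k=-\Lambda r^0+\sum_{l=1}^k\sum_jN_{lj}f^{lj}.$$
All the vectors $f^{lj}$ in this sum lie in $[-r^k,r^k]$. So Lemma 3.1 and (9) give
$$X^k\le-\Lambda r^0+\Lambda\sum_{l=1}^kv^l+nr^k\le\Lambda\eta\mathbf 1-(n+1)r^k.\tag{10}$$

We now pass from $X^{k-1}$ to $X^k$ by single steps, and call this stage $k$. Label the $N_{kj}$ copies of $f^{kj}$ with the numbers $h/N_{kj}$, $h=0,\dots,N_{kj}-1$. Perform all the steps of the stage in nondecreasing order of their labels. Just after a step with label $t$, the number of copies of $f^{kj}$ used so far is $tN_{kj}+\sigma_j$ with $\sigma_j\in[0,1]$. By (10) and $f^{kj}\le r^{k-1}$, the current point satisfies
$$(1-t)X^{k-1}+tX^k+\sum_j\sigma_jf^{kj}\le\Lambda\eta\mathbf 1-r^{k-1}.\tag{11}$$

Some coordinate of $r^k$ tends to $+\infty$. By (10), the sequence $(X^k)$ is unbounded, so infinitely many steps are performed and we obtain an $E$-chain. Each stage is finite. By (11), the chain is upper-bounded and one of its coordinates tends to $-\infty$. This contradicts (c). □

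We can now prove the main result.

**Theorem 4.2** *Let $E$ be an improvement set or, more generally, any subset of $\mathbb R^n$.*

(i) *$O^E(A)\neq\emptyset$ for every nonempty, closed and upper-bounded set $A\subset\mathbb R^n$ iff $0\notin\operatorname{conv}E$ and $E$ satisfies* (S).

(ii) *$O^E(A)\neq\emptyset$ for every nonempty upper-bounded set $A\subset\mathbb R^n$ iff $0\notin\operatorname{conv}(\operatorname{cl}E)$ and $E$ satisfies* (S).

*Proof* (i) The two conditions are sufficient by Proposition 2.2 and Theorem 4.1. The first is necessary by Proposition 2.1. If (S) fails, Theorem 4.1 gives an upper-bounded $E$-chain with $\|x^k\|\to+\infty$. Its range is closed and has no $E$-optimal point.

(ii) The existence property holds iff there is no upper-bounded $E$-chain. By Theorem 4.1, this means that (S) holds and there is no bounded $E$-chain. It remains to show that a bounded $E$-chain exists iff $0\in\operatorname{conv}(\operatorname{cl}E)$.

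The steps of a bounded $E$-chain lie in a compact set $C\subset\operatorname{cl}E$. Their averages $(x^k-x^0)/k$ lie in the compact set $\operatorname{conv}C$ and tend to $0$. Hence $0\in\operatorname{conv}C$.

Conversely, if $0\in\operatorname{conv}(\operatorname{cl}E)$, Proposition 2.1 provides a bounded $(\operatorname{cl}E)$-chain. Replacing its $k$-th step by an element of $E$ at distance at most $2^{-k}$, we get a bounded $E$-chain. □

The following test for (S) involves only two real parameters.

**Corollary 4.1** *Let $\delta>0$, and let $\theta:[1,+\infty)\to[0,+\infty)$ be nonincreasing with $\int_1^\infty\theta(t)\,dt=+\infty$. Suppose that for all $1\le t\le T$ there is $p\in P(t\mathbf 1,T\mathbf 1)$ with*
$$\min_ip_i\ge\min\{\theta(t),\delta/T\}.\tag{12}$$
*Then $E$ satisfies* (S).

*Proof* The function $\psi(t)=\min\{\theta(t),\delta/(2t)\}$ is nonincreasing. Its integral diverges: otherwise $t\psi(t)\to0$, and so $\psi=\theta$ for large $t$, a contradiction.

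Let $(r^k)$ be unbounded and nondecreasing, and put $t_k=\|r^k\|$. We may assume $t_0\ge1$. We have $P(t_{k-1}\mathbf 1,t_k\mathbf 1)\subset P(r^{k-1},r^k)$ and $\langle\mathbf 1,r^k-r^{k-1}\rangle\ge t_k-t_{k-1}$. Hence
$$\gamma(r^{k-1},r^k)\ge\min\{\theta(t_{k-1}),\delta/t_k\}\,(t_k-t_{k-1})\ge\min\Big\{\frac\delta2,\int_{t_{k-1}}^{t_k}\psi(t)\,dt\Big\}.$$
For the last inequality, use $\delta/t_k\ge\psi(t_{k-1})$ if $t_k\le2t_{k-1}$, and $(t_k-t_{k-1})/t_k\ge1/2$ otherwise. The series therefore diverges. □

*Remark 4.1* Both hypotheses recalled in the Introduction are special cases.

(i) If $p\in\mathbb R^n_{++}$ is positive on $E$, then $0\notin\operatorname{conv}E$ and (S) holds. Thus [8, Theorem 4.1] is the case of Theorem 4.2(i) in which one price verifies both conditions.

(ii) Let a nonempty improvement set $E$ have a separator $q$. Then $q\ge0$, because $E+\mathbb R^n_+=E$. We may assume $\langle q,\mathbf 1\rangle=1$ and $\langle q,e\rangle\ge\sigma$ on $E$, with $0<\sigma\le1$. The price $q/2+\sigma\mathbf 1/(2nT)$ belongs to $P(t\mathbf 1,T\mathbf 1)$ for $1\le t\le T$. So Corollary 4.1 applies with $\theta\equiv1$ and $\delta=\sigma/(2n)$. Clearly $0\notin\operatorname{conv}(\operatorname{cl}E)$, and Theorem 4.2(ii) applies.

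Condition (S) also has a simple necessary consequence, which settles the convex case.

**Corollary 4.2**

(i) *If $E$ satisfies* (S), *then $P(r,r)\cap\mathbb R^n_{++}\ne\emptyset$ for every $r\in\mathbb R^n_{++}$.*

(ii) *Let $E$ be a nonempty convex improvement set. Every nonempty, closed and upper-bounded set has an $E$-optimal point iff either $0\notin\operatorname{cl}E$ or some $p\in\mathbb R^n_{++}$ is nonnegative on $E$.*

*Proof* (i) Fix $i$, and obtain $r^k$ from $r$ by adding $k$ to the $i$-th coordinate. Some term of the series in (S) is positive. So some $p\in P(r^{k-1},r^k)\subset P(r,r)$ has $p_i>0$. Average these prices over $i$.

(ii) Here $0\notin E=\operatorname{conv}E$. If $0\notin\operatorname{cl}E$, then $E$ has a separator. Thus either alternative implies (S). Conversely, assume (S) and $0\in\operatorname{cl}E$, and take $p\in P(\mathbf 1,\mathbf 1)\cap\mathbb R^n_{++}$. For $e\in E$ and small $\lambda>0$, we have $\lambda e\in\operatorname{cl}E$ and $\|\lambda e\|<1$. Hence $\langle p,e\rangle\ge0$. The assertion now follows from Theorem 4.2(i). □

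## 5 The Cases n = 2 and n = 3

For improvement sets in the plane, the series can be replaced by a condition near the origin.

**Theorem 5.1** *Let $E\subset\mathbb R^2$ be an improvement set. Every nonempty, closed and upper-bounded subset of $\mathbb R^2$ has an $E$-optimal point iff $0\notin\operatorname{conv}E$ and there are $p\in\mathbb R^2_{++}$ and $\rho>0$ such that $\langle p,e\rangle\ge0$ for all $e\in E$ with $\|e\|\le\rho$.*

*Proof* Necessity follows from Theorem 4.2(i) and Corollary 4.2(i).

For sufficiency we verify (S). We may assume $E\ne\emptyset$ and $\rho\le1$. Separation gives $q\ne0$ that is nonnegative on $E$, and necessarily $q\ge0$. If $q\in\mathbb R^2_{++}$, then (S) holds. Otherwise, by symmetry, we may assume $e_1\ge0$ on $E$.

Let $\kappa=\max\{1,p_1/p_2\}$. Every $e\in E$ with $e_2<0$ satisfies
$$\kappa e_1\ge\min\{-e_2,\rho\}.$$
This is clear if $e_1\ge\rho$. If $e_1<\rho$, apply the hypothesis to $(e_1,\max\{e_2,-\rho\})\in E$.

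It follows that $\kappa e_1+\rho e_2/T\ge0$ whenever $e\in E$, $T\ge1$ and $e_2\ge-T$. Hence $(1/2,\rho/(2\kappa T))\in P(t\mathbf 1,T\mathbf 1)$ for $1\le t\le T$. Corollary 4.1 applies with $\theta\equiv1$ and $\delta=\rho/(2\kappa)$. □

In dimension three, existence can depend on the rate at which the local prices degenerate.

*Example 5.1* Let $\varphi:\{1,2,\dots\}\to(0,1]$ be nonincreasing and tend to $0$. Put
$$g^k=(\varphi(k),\,k,\,-k-1),\qquad h^k=(\varphi(k),\,-k-1,\,k),\qquad E_\varphi=\{g^k,h^k:k\ge1\}+\mathbb R^3_+ .$$
This improvement set is closed, being a locally finite union of closed orthants. Its first coordinate is positive, so $0\notin\operatorname{conv}E_\varphi$.

If $p$ is nonnegative on $E_\varphi$, then $p\ge0$ and $2\varphi(k)p_1\ge p_2+p_3$ for all $k$. Hence $p_2=p_3=0$. Since $\varphi(k)\to0$, the set $E_\varphi$ has no separator, and no vector of $\mathbb R^3_{++}$ is nonnegative on it. So neither hypothesis recalled in the Introduction holds. We claim the following.

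- If $\sum_k\varphi(k)=+\infty$, every nonempty upper-bounded set has an $E_\varphi$-optimal point.
- If $\sum_k\varphi(k)<+\infty$, some nonempty, closed and upper-bounded set has none.

Let $t\ge1$. An element $e\le t\mathbf 1$ of $E_\varphi$ satisfies $e\ge g^k$ or $e\ge h^k$ for some $k\le t$. Therefore
$$\tfrac13\big(1,\varphi(\lfloor t\rfloor),\varphi(\lfloor t\rfloor)\big)\in P(t\mathbf 1,T\mathbf 1)\qquad(T\ge t).\tag{13}$$
The first assertion follows from Corollary 4.1 and Theorem 4.2(ii).

For the second, start at $0$ and take the steps $g^1,h^1,g^2,h^2,\dots$ The first coordinate stays bounded. The other two equal $(1,-2k)$ after the step $g^k$, and $(-k,-k)$ after the step $h^k$. The range of this chain is the required set.

*Remark 5.1* (i) By (13), every $E_\varphi$ satisfies the three-dimensional analogue of the conditions of Theorem 5.1. So that theorem does not extend to $n=3$.

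(ii) The divergence of the integral in Corollary 4.1 is sharp for $n=3$. Given any nonincreasing $\theta:[1,+\infty)\to(0,1/3]$ with finite integral, take $\varphi(k)=3\theta(k)$. Then (12) holds by (13), but (S) fails.

(iii) If $\sum_k\varphi(k)=+\infty$, the improvement set $E_\varphi\cup\mathbb R^3_{++}$ has zero distance from the origin and still satisfies the conditions of Theorem 4.2(i).

The integral test is nevertheless not necessary, because the coordinates may grow at different rates.

*Example 5.2* Let
$$E=\{(l+2^{-l},-l,-1),\ (-l,l+2^{-l},-1):l=1,2,\dots\}+\mathbb R^3_+ .$$
Since $e_1+e_2>0$ on $E$, this is an improvement set with $0\notin\operatorname{conv}E$. Let $(r^k)$ be unbounded and nondecreasing. If $r^k_1+r^k_2$ is unbounded, the price $(1/2,1/2,0)$ makes the series diverge. If $r^k_1+r^k_2\le R$ for all $k$, then $(1,1,2^{-R})/3$ belongs to every $P(r^{k-1},r^k)$, and the series diverges again. So (S) holds.

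On the other hand, every $p\in P((l+1)\mathbf 1,(l+1)\mathbf 1)$ is nonnegative on both generators of index $l$, which gives $p_3\le2^{-l-1}$. Thus (12) would force $\theta(l+1)\le2^{-l-1}$ for large $l$, and $\theta$ would be integrable.

## 6 Perspectives

The proof of Theorem 4.1 uses componentwise maxima, and Lemma 3.2 proceeds one coordinate at a time. We do not know whether an analogous criterion holds when upper bounds are taken with respect to a nonpolyhedral cone, such as the cone of positive semidefinite matrices. The best constant $\varepsilon_n$ in Lemma 3.2 also remains to be found. Sets that are not upper-bounded, which are the subject of other results in [8], have not been considered here.

## 7 Conclusions

We have characterized the sets $E\subset\mathbb R^n$ that give an optimal point in every nonempty upper-bounded set, both with and without closedness of that set. There are exactly two obstructions. One is detected by a convex hull and already occurs in bounded sets. The other is an escape to infinity, and it is detected by a convergent series of local prices. In particular, Theorem 4.2(i) gives the conclusion of [8, Theorem 4.1] under the weakest possible hypothesis on $E$.
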